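# Choosing Which Paths to Merge Is NP-Hard, Even with an Optimal Resolution Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Path merging lets a symbolic executor replace many solver queries by a few harder ones. Its soundness is well understood, but tools still decide which states to merge by heuristics. We study this decision for loop-free Boolean regions under the standard fork and merge rules. A choice of merges is charged its number of steps plus the lengths of the shortest resolution refutations of its queries, so proof search is free.

We prove two results about verification tasks of size $S$. First, for every fixed $w$, there are tasks that have linear cost when $w+1$ states may be kept at a program point, and cost $2^{S^{\Omega(1)}}$ when only $w$ may be kept. Second, unless P = NP, no polynomial-time algorithm can choose merges of cost below $2^{S^\delta}$, for an absolute constant $\delta>0$. This holds however many states the algorithm keeps, and even on tasks for which two states give linear cost. Both results use a single program, the comparison of two Boolean arrays, with specially constructed error conditions.

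## 1 Introduction

Symbolic execution explores a program by forking at branches and asking a solver whether each resulting state can fail. Path merging counters the growth in the number of states by joining states that reach the same program point. Hussein et al. [1] recently formalized the merging transformations of Java Ranger [2] and gave conditional soundness proofs for them.

Soundness says that a merge is allowed. It does not say whether the merge should be made. Java Ranger summarizes a region whenever it can, but experiments show that merging sometimes slows an analysis down, and other tools merge selectively [3, 4]. This raises two questions. How much can the right choice of merges gain? Can that choice be computed?

A query can be slow because the solver misses a short proof, or because no short proof exists. Only the second failure is independent of the solver's search heuristics, so we measure the second. Clause-learning solvers produce resolution proofs, and with ideal heuristics they simulate resolution [9, 10]. We therefore charge each query the length of its shortest resolution refutation.

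A *task* $T$ is a region together with an error condition, and it is *safe* if the error is unreachable. A *plan* is a complete sequence of execution, fork and merge steps. Its *width* is the largest number of states that it keeps apart at one program point. Its *cost* is its number of steps plus the charges for its queries. Its *extended cost* is measured after the solver is also given, for free, all path conditions relative to intermediate states. Section 4 has the exact definitions.

**Theorem 1 (one more state can save an exponential).** There is $\varepsilon>0$ such that, for every fixed $w\ge1$, there are arbitrarily large safe tasks $T$ with the following properties.

- (a) Some plan of width $w+1$ has cost $O(|T|)$.
- (b) Every plan of width at most $w$ has cost, and even extended cost, at least $2^{|T|^\varepsilon}$.

**Theorem 2 (a good plan reveals a satisfying assignment).** There are $\delta>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to safe tasks $T_\varphi$ with the following properties.

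- (a) If $\varphi$ is satisfiable, some plan of width 2 has cost $O(|T_\varphi|)$.
- (b) From any plan $P$ of cost below $2^{|T_\varphi|^\delta}$, of any width, a satisfying assignment of $\varphi$ can be computed in time polynomial in $|P|+|T_\varphi|$.
- (c) For each fixed $w$ and large enough $\varphi$, part (b) also holds for the extended cost of plans of width at most $w$.

The algorithm in (b) sees only the plan, never a refutation. It follows that, unless P = NP, every polynomial-time merge heuristic is exponentially worse than the best plan on some tasks (Corollary 3). Throughout, "exponential" means $2^{|T|^{\Omega(1)}}$.

Section 2 explains the ideas on an example, and Section 3 discusses earlier work. Section 4 defines plans. Section 5 introduces our first construction, ladders, and Section 6 uses it to prove Theorem 1. Section 7 introduces the second construction, trees. Section 8 combines the two, proves Theorem 2, and states the limits of the results.

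## 2 Overview

All of our tasks use the region in Listing 1, with the loop unrolled.

```
for (int i = 1; i <= N; i++) {
  if (a[i]) { if (!b[i]) return; }
  else      { if (b[i])  return; }
}
// the error condition B is checked here
```
*Listing 1: Comparing two Boolean arrays.*

Without merging, $2^N$ states reach the last line. Summarizing the whole region, as Java Ranger does, corresponds to a plan of width one. The region assigns no variable, so its states always have identical stores. Any rule that merges states whose stores agree therefore also has width one, and Theorem 1 with $w=1$ shows that it can be exponentially suboptimal.

The reason is that a plan determines the solver's vocabulary. Suppose that we keep two states after each iteration, according to the parity of `a[1..i]`. The query then has a variable for each prefix parity, namely the path condition of the odd state. These variables can shorten a proof exponentially. In general, a plan for Listing 1 is an automaton that reads the array, and the solver receives one variable for each state of that automaton at each position.

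A *ladder* is an error condition that is easy to refute when this automaton tracks a certain group product, and hard when it cannot. Products of permutations give Theorem 1.

For Theorem 2 we interleave many parities in each ladder. A plan of width $W$ can track only about $n^2\log W$ of them, where $n$ is the number of variables of $\varphi$. A second formula is easy only if the tracked parities spell out an encoding of a satisfying assignment. We read a short list of tracked parities off the plan and decode it.

## 3 Related Work

Hansen et al. [4] and Kuznetsov et al. [3] studied the benefits and costs of state merging experimentally. The latter proposed query count estimation for choosing merges, and our rules follow their generic algorithm. Veritesting [5] and Java Ranger [2] summarize regions statically, MultiSE [6] uses guarded values, and Trabish et al. [8] compress merged constraints with quantifiers. The formal treatments in [1, 7] concern correctness. We know of no earlier lower bound on the problem of choosing merges.

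It is classical that new variables can shorten resolution proofs exponentially [11]. Restricted kinds of new variables have been studied for conjunctions [12] and for branching programs [13]. We show that merge decisions supply such variables, and we determine how their power grows with the width of the plan.

The closest hardness result is that of Atserias and Müller [14], who proved that finding a short resolution refutation is NP-hard. Arteche et al. [15, 16] showed that short refutations of related formulas reveal satisfying assignments. These results concern the proof, which we grant for free. They do not make plans hard to choose: if a hard formula is placed after a region without branches, the only plan is optimal.

We borrow several ideas. Section 7 is a layered variant of the formula of [14], which builds on Pudlák [17] and on the relativization method of Dantchev and Riis [18]. Our proofs in that section follow [14]. Lemma 2 adapts the reductions from the pigeonhole principle to Tseitin formulas [21, 22]. Ramsey arguments against bounded-width programs appear in [23]. The decoding step is an elementary case of list recovery for Reed–Solomon codes [24].

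## 4 Semantics of Merge Plans

### 4.1 Grammar

We use a Boolean fragment of the intermediate representation of [1]:

$$s ::= \mathit{skip}\mid x:=e\mid s;s\mid \mathit{if}\ e\ \mathit{then}\ s\ \mathit{else}\ s\mid \mathit{return}.$$

Expressions $e$ are built from variables, Boolean connectives and the conditional $\gamma(e,e_1,e_2)$. The ends of both branches of a conditional are identified with the program point that follows it.

A *task* $T=(s,B)$ consists of a statement and a CNF formula $B$. Variables that $s$ does not assign are inputs. The task is *safe* if no execution reaches the end of $s$, without returning, in a store that satisfies $B$. Its size $|T|$ is the size of $s$ plus the number of literal occurrences in $B$.

The region of Listing 1, written $E_N$, is the sequence of the following statements for $i=1,\dots,N$:

$$\mathit{if}\ a_i\ \mathit{then}\ (\mathit{if}\ b_i\ \mathit{then}\ \mathit{skip}\ \mathit{else}\ \mathit{return})\ \mathit{else}\ (\mathit{if}\ b_i\ \mathit{then}\ \mathit{return}\ \mathit{else}\ \mathit{skip}).$$

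All of its paths are feasible, so we omit the pruning of infeasible states.

### 4.2 Symbolic Environment and Rules

A state $\sigma=(\ell,\pi_\sigma,\Delta_\sigma)$ consists of a program point, a path condition and a symbolic store. Path conditions and stored values are gates of one shared circuit over the inputs. The initial state has path condition *true*. Each of the following rules consumes the states to which it is applied.

- **Step.** A state executes a *skip* or an assignment and moves on. A state at *return* is deleted.
- **Fork.** A state at a conditional on $e$ yields one state in each branch, with path conditions $\pi\wedge\Delta(e)$ and $\pi\wedge\neg\Delta(e)$.
- **Merge.** Two states at the same point yield one state with path condition $\pi_1\vee\pi_2$. A variable on which the stores differ receives the value $\gamma(\pi_1,\Delta_1(x),\Delta_2(x))$.

A *plan* $P$ is a sequence of $|P|$ rule applications after which all remaining states are at the end of $s$. We call these states *final*. The *width* of $P$ is the maximum, over program points, of the number of states at that point that are not consumed by a merge. It is at most $|P|+1$.

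The *query* $Q_\sigma$ of a final state $\sigma$ consists of the usual Tseitin clauses of all gates, the unit clause $\pi_\sigma$, and $B$ evaluated in $\Delta_\sigma$. Writing $\mathrm{Res}$ for the length of a shortest resolution refutation, we define

$$\mathrm{cost}(P)=|P|+\sum_{\sigma\text{ final}}\mathrm{Res}(Q_\sigma).$$

Some tools state conditions relative to the start of a subregion. For a descendant $\tau$ of $\sigma$, define the gate $\pi_{\sigma,\tau}$ by the same rules as $\pi_\tau$, but starting from $\pi_{\sigma,\sigma}=\mathit{true}$. States that do not descend from $\sigma$ contribute *false*. The *extended query* also contains all of these gates, and the *extended cost* is defined from extended queries. It is never larger than the cost.

### 4.3 Properties

Fix a plan for $E_N$. States inside the $i$-th statement or at its end have *position* $i$. Let $V_i$ be the set of states at the end of that statement that are not consumed by a merge, and let $V_0$ contain the initial state. Following the outcomes $a_i=b_i=\beta$ defines a map $V_{i-1}\to V_i$ for each bit $\beta$. The plan is thus a layered automaton.

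**Property 1.** Consider an input with $a=b=x$.

1. If $\tau$ has position $i$, then $\pi_\tau$ is determined by $x_i$ and by the state of $V_{i-1}$ that the automaton reaches on $x$. The final state that it reaches has a true path condition.
2. If $\sigma$ and $\tau$ have positions $i\le j$, then $\pi_{\sigma,\tau}$ is determined by $x_i$, $x_j$ and, when $i<j$, the map $V_i\to V_{j-1}$ induced by $x_{i+1}\cdots x_{j-1}$.

*Proof.* By induction on the plan, $\pi_{\sigma,\tau}$ is true exactly when following the branch outcomes from $\sigma$ leads through $\tau$. The gate $\pi_\tau$ is the case in which $\sigma$ is initial. ∎

We use resolution without weakening, and to *derive* a clause means to derive a subclause of it. The next three facts are standard.

**Property 2.**

1. Restricting a refutation by a partial assignment gives a refutation of the restricted formula that is no longer. Each of its clauses is a subclause of an original clause that the assignment does not satisfy.
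2. A consequence of clauses over boundedly many variables can be derived from them in boundedly many steps.
3. A shortest refutation of the union of two variable-disjoint formulas refutes one of them.

We also use one published lower bound. The *bijective pigeonhole principle* has variables $X_{t,j}$ for $0\le t\le n$ and $1\le j\le n$. Its clauses say that each row and each column of this matrix contains exactly one true entry.

**Fact** ([19, 20]; see also [21]). For every $d$ there is $\varepsilon_d>0$ such that, for large $n$, every depth-$d$ Frege refutation of this principle has size at least $2^{n^{\varepsilon_d}}$.

## 5 $C_1$: The Ladder Construction

Fix a finite group $G$, an integer $n\ge2$ and a list $g_1,\dots,g_M$ of elements of $G$. Repeat the list $n$ times, to length $L=nM$. For a binary word $u$, write $[u]=g_1^{u_1}g_2^{u_2}\cdots$.

A *ladder* occupies $nL$ consecutive positions of the arrays. It cuts them into *rows* $a^1,\dots,a^n$ and $b^1,\dots,b^n$ of length $L$, and it cuts each row into $n$ *blocks* of length $M$. Put $b^0=a^{n+1}=0^L$. The ladder has further inputs $h_{t,i}\in G$, for $0\le t\le n$ and $0\le i\le L$, and the constraints

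$$h_{t,0}=1,\qquad h_{t,L}=1\ \text{ for } t<n, \tag{L1}$$

$$h_{t,i}=g_i^{-b^t_i}\;h_{t,i-1}\;g_i^{a^{t+1}_i}\ \text{ for } i\ge1. \tag{L2}$$

Its *output* is $k=h_{n,L}$. The constraints give $h_{t,L}=[b^t]^{-1}[a^{t+1}]$, so $a=b$ forces $k=1$.

We use two kinds of group. If $G$ is fixed, its elements are encoded in binary, with clauses that exclude unused codes. If $G=\mathbb F_2^p$, elements and constraints are written coordinate by coordinate. In both cases the ladder is a CNF formula whose clauses have bounded length.

In this section, the positions of $E_N$ are divided into one or more consecutive ladders with the same $G$, $n$ and list. The formula $B$ contains all of their clauses.

### 5.1 Tracking a Ladder Is Cheap

Let $G$ act on the right on a set $\Omega$, and fix $\omega_0\in\Omega$. A plan *tracks* this action on a ladder if it does the following in each row. It starts with one state. After position $i$ of the row, it merges the paths that have read a word $u$ according to the value of $\omega_0[u]$. At the end of the row it does this once more and then merges all the states. It makes no other merges. The width is at most $|\Omega|$.

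**Lemma 1.** Suppose that a plan tracks an action on each ladder. Suppose also that either $G$ and $\Omega$ are fixed, or $G=\mathbb F_2^p$ and each action adds one chosen coordinate to $\Omega=\mathbb F_2$. Then the plan has $O(N)$ steps and one query. From this query, $O(N)$ resolution steps derive $\omega_0k=\omega_0$ for all the ladders.

*Proof.* The number of plan steps is immediate, and all states are merged at the end. Each inference below involves boundedly many variables, so Property 2(2) applies. When $G=\mathbb F_2^p$, only the chosen coordinate of each $h_{t,i}$ is used.

Let $D_i$ be the clause $\bigvee_{\sigma\in V_i}\pi_\sigma$. The clause $D_N$ is in the query. Together with the gates at position $i$, the clause $D_i$ implies $D_{i-1}$ and $a_i=b_i$. We derive all of these by going backwards.

Now go forwards through row $t$ of a ladder. The single state at the start of the row has a true path condition. By induction, exactly one of the states formed for the values of $\omega_0[u]$ after position $i$ has a true path condition. Write $\omega_{t,i}$ for its value. The gates give

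$$\omega_{t,0}=\omega_0,\qquad \omega_{t,i}=\omega_{t,i-1}\,g_i^{a^t_i}=\omega_{t,i-1}\,g_i^{b^t_i}.$$

Put $\omega_{0,i}=\omega_{n+1,i}=\omega_0$. For each $t$, we derive $\omega_{t,i}h_{t,i}=\omega_{t+1,i}$ by induction on $i$. The base case is (L1), and (L2) gives the step:

$$\omega_{t,i}h_{t,i}=\omega_{t,i-1}h_{t,i-1}\,g_i^{a^{t+1}_i}=\omega_{t+1,i-1}\,g_i^{a^{t+1}_i}=\omega_{t+1,i}.$$

For $i=L$ and $t<n$, this says that $\omega_{t,L}=\omega_{t+1,L}$. Hence $\omega_{n,L}=\omega_0$, and the case $t=n$ gives $\omega_0k=\omega_0$. ∎

### 5.2 Missing a Ladder Is Expensive

Fix $r\ge2$. Consider *digits* in $\mathbb Z_r$, named $y_{t,j}$ for $0\le t,j\le n$, and $z_{t,j}$ for $0\le t\le n+1$ and $1\le j\le n$. The boundary digits are constants:

$$y_{t,0}=z_{0,j}=z_{n+1,j}=0,\qquad y_{t,n}=0\ \text{ for } t<n,\qquad y_{n,n}=1.$$

For $0\le t\le n$ and $1\le j\le n$, the *cell equation* at $(t,j)$ is

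$$y_{t,j}-y_{t,j-1}=z_{t+1,j}-z_{t,j}.$$

Call a CNF formula with clauses of bounded length *grid-local* if its variables can be replaced by Boolean functions of at most three digits each, in such a way that every clause follows from a single cell equation.

**Lemma 2.** There is an absolute constant $\varepsilon_0>0$ with the following property. For fixed $r$, a fixed bound on clause length and large $n$, every grid-local formula $Q$ has $\mathrm{Res}(Q)\ge2^{n^{\varepsilon_0}}$.

*Proof.* In terms of the pigeonhole variables, put

$$Y_{t,j}=\bigvee_{j'\le j}X_{t,j'},\qquad Z_{t,j}=\bigvee_{t'<t}X_{t',j}.$$

Read truth values as $0$ and $1$ in $\mathbb Z_r$, and define the digits off the boundary by

$$y_{t,j}=Y_{t,j}-\mathbf 1_{j>t},\qquad z_{t,j}=Z_{t,j}-\mathbf 1_{j\le t}.$$

From the pigeonhole clauses, Frege proofs of constant depth and polynomial size derive the following facts:

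- $Y_{t,n}$ and $Z_{n+1,j}$;
- $Y_{t,j}\leftrightarrow(Y_{t,j-1}\vee X_{t,j})$ and $\neg(Y_{t,j-1}\wedge X_{t,j})$;
- $Z_{t+1,j}\leftrightarrow(Z_{t,j}\vee X_{t,j})$ and $\neg(Z_{t,j}\wedge X_{t,j})$.

By the first item, the two defining formulas also give the prescribed boundary values. By the other two, both sides of the cell equation at $(t,j)$ equal $X_{t,j}-\mathbf 1_{j=t+1}$.

Each variable of $Q$ now becomes a DNF formula of bounded size in the $Y$'s and $Z$'s. Each clause of $Q$ becomes a tautological consequence of boundedly many of the facts above, where the $X$'s, $Y$'s and $Z$'s are treated as atoms. A truth-table argument derives it in polynomial size and in a depth bounded by an absolute constant.

A resolution refutation of $Q$ of length $S$ uses $O(S)$ variables, so it is a constant-depth Frege refutation of size $S^{O(1)}$. After the substitution, it refutes the pigeonhole principle in constant depth and size $(Sn)^{O(1)}$. The Fact gives the bound. ∎

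For each ladder, fix an element $c\in G$ with $c^r=1$. A *blinding* of a plan for these elements assigns words $u_I(z)$, for $z\in\mathbb Z_r$, to every block $I$. It must satisfy two conditions.

1. We have $[u_I(z)]=c^z$, where $c$ is the element of the ladder that contains $I$.
2. When the automaton reads one assigned word in each block, its state at the end of each block does not depend on which words were chosen.

The blinding is *total* if all $r$ words of each block induce the same map between the layers at its two ends.

**Lemma 3.** Suppose that a plan has a blinding, and let $\sigma$ be the final state to which the assigned words lead. Let $Q$ consist of the gate clauses, the unit $\pi_\sigma$ and the ladder clauses, with each output $k$ fixed to its element $c$. Then $Q$ is grid-local. If the blinding is total, this remains true when the gates of the extended query are added.

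*Proof.* All ladders share the same digits. On block $I$, the $j$-th block of row $t$ of a ladder, set both $a$ and $b$ to $u_I(z_{t,j})$.

Give every gate the value that it takes on this input. By Property 1(1), a path condition depends only on the digit of its own block, and $\pi_\sigma$ is always true. For a total blinding, Property 1(2) shows that a relative path condition depends on at most two digits. The gate clauses hold for all values of the digits.

Set $h_{t,jM}=c^{y_{t,j}}$. This satisfies (L1) and makes the output equal to $c$. For $(j-1)M<i<jM$, define $h_{t,i}$ by (L2). It then depends only on $y_{t,j-1}$, $z_{t,j}$ and $z_{t+1,j}$. The remaining instance of (L2), at $i=jM$, becomes

$$c^{\,y_{t,j}}=c^{-z_{t,j}}\;c^{\,y_{t,j-1}}\;c^{\,z_{t+1,j}},$$

which follows from the cell equation at $(t,j)$. ∎

## 6 The Width Hierarchy

Fix $w$, and let $G$ be the symmetric group on $\{1,\dots,w+1\}$. Put $c=(1\,2)$ if $w=1$, $c=(1\,2\,3)$ if $w=2$, and $c=(1\,2)(3\,4)$ if $w\ge3$. Let $r$ be the order of $c$. In each case $c$ moves the point $1$ and belongs to every nontrivial normal subgroup of $G$.

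Let $\mathcal T_w$ be the monoid of maps from $\{1,\dots,w\}$ to itself, composed from left to right. By Ramsey's theorem, there is $R$ such that every coloring of the pairs in $\{0,\dots,R\}$ by subsets of $\mathcal T_w\times G$ has a monochromatic triangle. Let the list $g_1,\dots,g_M$ consist of $R$ *segments*, each of which enumerates $G$.

### 6.1 Narrow Plans Are Blind

**Lemma 4.** For this list, every plan of width at most $w$ has a total blinding for $c$.

*Proof.* Number each layer by elements of $\{1,\dots,w\}$, and extend the transitions arbitrarily to elements of $\mathcal T_w$. Fix a block. For $i<j$, let $S_{i,j}\subseteq\mathcal T_w\times G$ be the set of pairs (induced map, product) of the words on segments $i+1,\dots,j$.

Each $S_{i,j}$ projects onto $G$, and $S_{i,j}S_{j,l}=S_{i,l}$. A monochromatic triangle therefore gives a set $S=S_{i,j}$ with $SS=S$. So $S$ is a finite semigroup.

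Let $e$ be an idempotent in the minimal ideal of $S$. Then $K=eSe$ is a group. The second component of $e$ is $1$, so $K$ also projects onto $G$, and $|K|\ge(w+1)!$.

The first components of $K$ form a group of maps. This group permutes the image of its identity element faithfully, so its order is at most $w!$. The first projection of $K$ therefore has a nontrivial kernel.

The elements of this kernel share their first component. Their second components thus form a nontrivial normal subgroup of $G$, which contains every power of $c$. Hence segments $i+1,\dots,j$ carry words with products $c^0,\dots,c^{r-1}$ that all induce the same map. Pad these words with zeros to fill the block. ∎

### 6.2 The Hierarchy Is Strict

*Proof of Theorem 1.* Let $N=n^2M$, and let $B$ consist of one ladder together with the constraint $k=c$. The task $T=(E_N,B)$ has size $\Theta(n^2)$. It is safe because $a=b$ forces $k=1$.

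For (a), track the natural action of $G$ with $\omega_0=1$. This plan has width $w+1$. Lemma 1 derives that $k$ fixes the point $1$, which contradicts $k=c$ in boundedly many further steps. The cost is $O(|T|)$.

For (b), take any plan of width at most $w$. By Lemmas 3 and 4, one of its extended queries becomes grid-local when $k$ is fixed to $c$. By Property 2(1) and Lemma 2, that query needs at least $2^{n^{\varepsilon_0}}$ steps. For large $n$ this is at least $2^{|T|^{\varepsilon_0/3}}$. ∎

## 7 $C_2$: The Tree Construction

Let $F$ be a CNF formula over $\xi_1,\dots,\xi_D$, where $n\le D\le2^n$. Let $O$ be a set of *optional* clauses over the same variables, each with a *key* variable $k_C$. The formula $\mathrm{Tree}(F,O)$ claims that a small layered graph refutes $F$ by cases, using only those optional clauses whose keys are true.

The graph has a root at level $0$ and $32n$ nodes at each level $1,\dots,D$. A node $v$ at level $d$ *owns* the following variables:

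- a variable $\mathit{on}_v$ and a label $x_v\in\{0,1\}^d$;
- if $d<D$, a variable $\mathit{next}_{v,\beta,v'}$ for each bit $\beta$ and each node $v'$ at level $d+1$;
- if $d=D$, a variable $\mathit{viol}_{v,C}$ for each $C\in F\cup O$.

The formula contains the unit $\mathit{on}_{\mathrm{root}}$. For every node $v$ it also contains the following clauses, each with the additional literal $\neg\mathit{on}_v$.

- **(T1)** If $d<D$: the clause $\bigvee_{v'}\mathit{next}_{v,\beta,v'}$ for each $\beta$.
- **(T2)** If $d<D$: clauses saying that $\mathit{next}_{v,\beta,v'}$ implies $\mathit{on}_{v'}$ and, bit by bit, $x_{v'}=x_v\beta$.
- **(T3)** If $d=D$: the clause $\bigvee_C\mathit{viol}_{v,C}$.
- **(T4)** If $d=D$: clauses saying that $\mathit{viol}_{v,C}$ implies that $x_v$ falsifies each literal of $C$. For $C\in O$, it also implies $k_C$.

For $n\ge9$ the formula is unsatisfiable. A solution would need all $2^D$ labels to occur among the $32n$ nodes of the last level.

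### 7.1 The Tree Is Easy When a Solution Survives

**Lemma 5.** Suppose that $\xi$ satisfies $F$. Add to $\mathrm{Tree}(F,O)$ the unit $\neg k_C$ for each $C\in O$ that $\xi$ falsifies. The result has a refutation of length linear in its size.

*Proof.* For a node $v$ at level $d$, let $K_v$ be the clause $\neg\mathit{on}_v\vee\bigvee_{i\le d}(x_{v,i}\ne\xi_i)$. We derive these clauses from level $D$ upwards.

At level $D$ we have $K_v\vee\neg\mathit{viol}_{v,C}$ for every $C$. It is given by (T4) if $\xi$ satisfies $C$, and by (T4) and $\neg k_C$ otherwise. Resolving with (T3) gives $K_v$.

At level $d<D$, put $\beta=\xi_{d+1}$. Resolving $K_{v'}$ with (T2) gives $K_v\vee\neg\mathit{next}_{v,\beta,v'}$ for each $v'$. Resolving these with (T1) gives $K_v$.

Finally, $K_{\mathrm{root}}$ contradicts $\mathit{on}_{\mathrm{root}}$. The number of steps is linear in the number of clauses (T1)–(T4). ∎

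### 7.2 The Tree Is Hard When No Solution Survives

**Lemma 6.** Fix the keys, and suppose that $F'=F\cup\{C\in O:k_C=1\}$ is unsatisfiable. For large $n$, every refutation of the restricted formula $\mathrm{Tree}(F,O)$ has length greater than $\frac12(4/3)^n$.

*Proof.* Suppose that a refutation has length at most $\frac12(4/3)^n$. Apply the following random restriction. Turn the root on, and turn each other node on or off independently with equal probability. Give the remaining variables of each off node independent random values. Set all pointers from on nodes to off nodes to false.

A clause *mentions* the owners of its variables. A literal owned by a non-root node is satisfied with probability at least $1/4$ by that node's own random choices. A clause that mentions at least $n$ non-root nodes therefore remains unsatisfied with probability at most $(3/4)^n$. By Hoeffding's inequality, a given level $d\ge1$ has fewer than $8n$ on nodes with probability at most $e^{-4n}$.

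Since $\frac12+De^{-4n}<1$, some restriction avoids all of these events. It leaves a refutation in which every clause mentions at most $n$ nodes, all of them on.

A *certificate* for a set $A$ of on nodes consists of the following choices.

- Each $v\in A$ at a level $d<D$ has two children $v^0$ and $v^1$, which are on nodes at level $d+1$.
- The nodes of $A$ and their children have labels, and the label of $v^\beta$ is the label of $v$ followed by $\beta$.
- Each $v\in A$ at level $D$ has a clause of $F'$ that its label falsifies.

A certificate gives values to all unset variables owned by $A$. Exactly the chosen pointers and the chosen clauses are true. It falsifies no restricted initial clause, since (T1)–(T4) hold by construction wherever their variables have values.

A certificate for $A$ restricts to every subset of $A$. If $|A|\le n$, it also extends to any further on node $v$, as follows. Keep the label of $v$ if it has one, and otherwise give it the all-zero label. If $v$ is at the last level, choose a clause of $F'$ that this label falsifies. One exists because $F'$ is unsatisfiable. If $v$ is at another level, choose two unlabeled on nodes of the next level as its children, and label them. These exist because at most $3n+1$ nodes are labeled.

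Start at the empty clause with the empty certificate. At each step, extend the certificate to the owner of the resolved variable, move to the premise that it falsifies, and restrict it to the nodes which that premise mentions. This walk ends at a falsified initial clause, a contradiction. ∎

## 8 The Extraction Algorithm

Let $\varphi$ be a 3-CNF formula with $n$ variables and no repeated clauses. We may add unused variables to make $n$ large. Let $p$ be the least prime above $n^7$. For a binary string $\alpha$ of length $m\le n$, put

$$f_\alpha(X)=\sum_{i=1}^m\alpha_iX^{i-1}\in\mathbb F_p[X].$$

Distinct strings of the same length give distinct polynomials.

The task $T_\varphi=(E_N,B_\varphi)$ has one ladder for each pair $(m,\theta)$ with $1\le m\le n$ and $\theta\in\mathbb F_p$. Each ladder has parameter $n$ and group $G=\mathbb F_2^p$, whose coordinates are indexed by $\lambda\in\mathbb F_p$. We write this group additively. The list consists of $p+1$ segments, each of which enumerates the $p$ unit vectors. A word on one segment can thus be identified with its sum in $G$. The output of ladder $(m,\theta)$ is called $k_{m,\theta}$.

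Take a polynomial-size circuit with input $\alpha\in\{0,1\}^n$ that computes $\varphi(\alpha)$. Let it also compute, for all $m$, $\theta$ and $\lambda$, a gate $\xi_{m,\theta,\lambda}$ that is true exactly when $f_{\alpha_1\cdots\alpha_m}(\theta)=\lambda$. Let $F$ consist of its Tseitin clauses and the unit asserting $\varphi(\alpha)$. The optional clauses $O$ are the units $\neg\xi_{m,\theta,\lambda}$, and the key of such a unit is the output bit $k_{m,\theta}[\lambda]$.

The formula $B_\varphi$ is the union of the ladders and $\mathrm{Tree}(F,O)$. These two parts share only the output bits. The task can be built in polynomial time, and it is safe because the tree formula is unsatisfiable.

### 8.1 A Plan Tracks Few Coordinates

**Lemma 7.** Let $P$ be a plan for $T_\varphi$ of width at most $2^n$. In time polynomial in $|P|+|T_\varphi|$, one can compute vectors $c_{m,\theta}\in G$, each with at most $n^3$ zero coordinates, for which $P$ has a blinding with $r=2$. For plans of width at most a fixed $w$, and large $n$, the blinding can be made total.

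*Proof.* We process all segments from left to right. The *signature* of a word on the current segment is the state to which it leads from the current state. For a total blinding, the signature is instead the whole induced map. There are at most $W$ signatures, where $W$ is the width of $P$ in the first case and $w^w$ in the second. In both cases $W\le2^n$.

At the start of a block, set $U=\{0\}$. On each of the block's first $p$ segments, record two words $v$ and $v'$ as follows.

- If $|G/U|>W$, take $W+1$ vectors from distinct cosets of $U$. Two of them, $v$ and $v'$, have the same signature. Replace $U$ by its span with $v+v'$.
- Otherwise, record $v=v'=0$.

In either case $v$ and $v'$ lead to the same state, from which we continue. The first case raises the dimension of $U$, so after $p$ segments we have $|G/U|\le W$. On the last segment of the block, use the sum of all the recorded words $v$.

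Using $v$ on each of the first $p$ segments gives a word for the block with sum $0$. Switching to $v'$ on a suitable set of segments gives any desired sum in $U$. All of these words lead from the entering state to the same state. In the total case, they induce the same map.

Each $U$ has codimension at most $n$, and a ladder has $n^2$ blocks. The intersection of their subspaces therefore has codimension at most $n^3$. Let $c_{m,\theta}$ be the sum of the vectors in a reduced echelon basis of this intersection. It equals $1$ in every pivot coordinate, so it has at most $n^3$ zeros. In each block, the words with sums $0$ and $c_{m,\theta}$ give the blinding. ∎

**Algorithm 1: Extracting an assignment from a plan.**

1. Compute the vectors $c_{m,\theta}$ of Lemma 7, and let $\Lambda_{m,\theta}$ be the set of zero coordinates of $c_{m,\theta}$.
2. Let $A_0$ contain only the empty string.
3. For $m=1,\dots,n$, let $A_m$ consist of the one-bit extensions $\alpha$ of strings in $A_{m-1}$ such that $f_\alpha(\theta)\in\Lambda_{m,\theta}$ for every $\theta$.
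4. Return a member of $A_n$ that satisfies $\varphi$, if there is one.

### 8.2 The Extraction Algorithm Is Correct

*Proof of Theorem 2.* For (a), let $\alpha$ satisfy $\varphi$, and let $\xi$ be the corresponding solution of $F$. On ladder $(m,\theta)$, track the coordinate $\lambda=f_{\alpha_1\cdots\alpha_m}(\theta)$. This plan has width 2. Lemma 1 derives each unit $\neg k_{m,\theta}[\lambda]$. These are the negated keys of exactly the optional clauses that $\xi$ falsifies. Lemma 5 then completes a refutation, and the total cost is $O(|T_\varphi|)$.

For (b), the size $|T_\varphi|$ is polynomial in $n$. We can therefore choose $\delta>0$ such that, for large $n$,

$$2^{|T_\varphi|^\delta}\le\min\left\{2^{n^{\varepsilon_0}},\ \tfrac12(4/3)^n\right\}.$$

A plan whose cost is below $2^{|T_\varphi|^\delta}$ has width at most $2^n$, so Algorithm 1 applies to it.

We first show that $|A_m|\le n^3$, which makes the algorithm run in polynomial time. Suppose that $A_m$ contains $n^3+1$ strings. Their polynomials form at most $n^6$ pairs, and each pair agrees at fewer than $n$ points. Since $p>n^7$, there is a point $\theta$ at which all of their values are distinct. These $n^3+1$ values lie in $\Lambda_{m,\theta}$, which has at most $n^3$ elements. This is a contradiction.

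Now suppose that the algorithm returns nothing. Let $\sigma$ be the final state of the blinding from Lemma 7. Restrict $Q_\sigma$ by setting $k_{m,\theta}=c_{m,\theta}$ for every ladder. The result is the union of two variable-disjoint formulas.

The first consists of the gate clauses, the unit $\pi_\sigma$ and the ladders. By Lemmas 2 and 3, refuting it takes at least $2^{n^{\varepsilon_0}}$ steps.

The second is the tree formula with its keys fixed. Consider a solution of $F$ that also satisfies all optional clauses with true keys. It would give an assignment $\alpha$ that satisfies $\varphi$ and has $f_{\alpha_1\cdots\alpha_m}(\theta)\in\Lambda_{m,\theta}$ for all $m$ and $\theta$. This $\alpha$ would belong to $A_n$, so the algorithm would have returned an assignment. Hence there is no such solution, and by Lemma 6 refuting the second formula takes more than $\frac12(4/3)^n$ steps.

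By Property 2, we have $\mathrm{Res}(Q_\sigma)\ge2^{|T_\varphi|^\delta}$. This contradicts the cost of the plan and proves (b).

For (c), use the total blinding of Lemma 7 and the last sentence of Lemma 3. The rest of the argument is unchanged. ∎

**Corollary 3.** Unless P = NP, no polynomial-time algorithm outputs a plan of cost below $2^{|T|^\delta}$ for every safe task $T$ that has a width-2 plan of linear cost. The same holds for randomized algorithms unless NP ⊆ BPP, and for polynomial-size circuits unless NP ⊆ P/poly.

*Proof.* Here "linear" refers to the constant in Theorem 2(a). Given $\varphi$, run the algorithm on $T_\varphi$ for its allotted time. If it outputs a plan, apply Algorithm 1, and accept if an assignment is returned. By Theorem 2, this accepts exactly when $\varphi$ is satisfiable. The randomized and non-uniform cases are the same. ∎

### 8.3 Limitations

- **The solver.** Costs are measured in resolution. The proof of Lemma 2 also gives Theorem 1(b) for Frege systems of any fixed depth, with $\varepsilon$ depending on the depth. Solvers that use Gaussian elimination or introduce arbitrary definitions are not covered.
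- **The encoding.** Our region has no assignments, so the results do not depend on how merged values are encoded. When relative path conditions are supplied, Theorem 2 is proved only for plans of bounded width. Executors that split on conditions that do not occur as branches are outside the model.
- **The tasks.** The region is ordinary, but the error conditions are built for the proofs. These are worst-case results, and we have not optimized $\varepsilon$ or $\delta$.

## 9 Conclusion

For a resolution-based solver, the choice of merges decides which definitions the solver may use. Each additional state can reduce the cost of a task from exponential to linear, even when the states kept apart have identical stores. Unless P = NP, no polynomial-time rule can always find such a choice, even when two states suffice and the solver always finds a shortest proof. A polynomial-time merge heuristic with a near-optimality guarantee must therefore restrict the tasks or assume a stronger solver.
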